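# On the Training Time of Soft, Hard and Hybrid Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attention model can be trained with the soft attention loss, the hard attention loss, or the latent variable marginal likelihood (LVML). Vashisht and Ramaswamy reduced each of the three gradient flows to two scalar equations, assuming one vector per class and an orthogonal background. We determine training times for class-symmetric separable data, allowing continuous class distributions and backgrounds of full rank. With $m$ segments, soft attention finds the foreground in time $\Theta(m)$, after which its focus error decays only as $1/\log^2 t$. Hard attention reaches loss $\varepsilon$ in time $\Theta(\tau+1/\varepsilon)$, where $\tau$ is explicit and is of order $m^2$ for any fixed background of full rank. Soft attention followed by hard attention takes time $\Theta(m+1/\varepsilon)$, and no schedule of the three losses is faster by more than a constant factor. LVML can fail forever on data that the other paradigms learn.

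## 1 Introduction

An attention model has a focus model, which scores the segments of an input, and a classification model, which turns the selected content into a label. Soft attention averages the segments before classifying. Hard attention averages the losses of the segments, and LVML averages their predicted probabilities [4, 5].

Vashisht and Ramaswamy [1] observed that soft attention starts well and then stalls, while hard attention starts slowly and finishes well. They proposed running one after the other. Their main theorem (Theorem 2 of [1]) describes the three gradient flows by scalar differential equations in a linear orthogonal setting. It contains no bound on training time, and the paradigms are compared by simulation and experiment.

**Contributions:** We enlarge the setting of that theorem and replace the simulations by bounds that match up to constants.

- We replace point-mass classes and orthogonality by separability and a symmetry between the classes. The classifier need not move along a fixed direction.
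- We determine the length of the initial plateau: $\Theta(m)$ for soft attention, and $\Theta(\tau)$ for hard attention, with $\tau$ ranging from $m$ to $m^2$. A quadratic lower bound also holds without symmetry.
- We prove that the hybrid is optimal among all time-varying mixtures of the three losses. It can beat hard attention by a factor of order $m$. In the setting of [1] it gains at most a constant factor over hard attention, so a more general setting is needed to see this advantage.
- We determine the training time of LVML in the setting of [1], and show that two points per class can make LVML fail.

**Related Work:** The task studied here comes from [3]. Soft attention is also used to start hard attention training in [6]. The sequel [2] extends the soft attention equations of [1] to self-attention with unequal learning rates and gives growth rates before attention saturates, still under orthogonality. Varre et al. [7] prove an $O(1/\log t)$ bound on the unselected weights in a single-example model, so logarithmic sharpening under soft attention is already known in simpler settings. Zucchet et al. [8] estimate the soft attention plateau in a regression task by linearization. Their equations split into signal and noise terms, as does our Lemma 3. Convergence and implicit bias of soft attention are studied in [9, 10, 11]. We know of no earlier bound on the training time of the hard, LVML or hybrid paradigm in this model.

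Our proofs use the perceptron argument [12] and the comparator argument for logistic regression [13]. Our soft attention inequality is an analogue of the balancedness law for linear networks [14].

## 2 Losses and Training Time for Attention

### 2.1 Selective Dependence Classification

An instance has one foreground segment $x_0\in\mathbb R^d$ with label $y\in[C]$, $C\ge2$. It also has $n=m-1$ i.i.d. background segments $x_1,\dots,x_n$, independent of $(x_0,y)$. The model ignores the order of the segments, so the index $0$ reveals nothing to it.

### 2.2 Paradigms and Schedules

Let $\sigma$ be the softmax and $\ell(z,y)=-\log\sigma_y(z)$. The linear focus-classify attention model (FCAM) has parameters $\theta=(u,W)\in\mathbb R^d\times\mathbb R^{C\times d}$ and attention weights $a_j=e^{\langle u,x_j\rangle}/\sum_{i=0}^n e^{\langle u,x_i\rangle}$. Its population losses are

$$
L^{\rm SA}=\mathbf E\,\ell\Big(\sum_j a_jWx_j,\,y\Big),\qquad
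L^{\rm HA}=\mathbf E\sum_j a_j\,\ell(Wx_j,y),\qquad
L^{\rm LV}=-\mathbf E\log\sum_j a_j\sigma_y(Wx_j).
$$

As in [1], training is gradient flow from $\theta(0)=0$. Matrices carry the Frobenius norm. A *schedule* is a flow

$$\dot\theta=-\sum_{\rm AP}w_{\rm AP}(t)\nabla L^{\rm AP},\qquad {\rm AP}\in\{{\rm SA},{\rm HA},{\rm LV}\},$$

with measurable nonnegative weights that sum to one.

We track the mean foreground attention $\alpha=\mathbf E a_0$ and the training time

$$T(\varepsilon)=\inf\{t:\text{ all three losses are at most }\varepsilon\text{ at time }t\},\qquad 0<\varepsilon\le\tfrac14 .$$

By Jensen's inequality, $L^{\rm HA}$ is the largest of the three losses. In our setting $L^{\rm HA}\ge(1-\alpha)\log C$, so the criterion requires both accuracy and a correct focus.

## 3 Learning Dynamics with a Noisy Background

This section is informal, and no proof depends on it. Fix uniform attention and a classifier of size $\mu$, and let the background have amplitude $\lambda$ in the directions the classifier uses. Ignoring constants, the losses lie below $\log C$ by

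$$\frac{\mu}{m}-\frac{\lambda^2\mu^2}{m}\quad\text{(soft)},\qquad\qquad \frac{\mu}{m}-\lambda^2\mu^2\quad\text{(hard)}.$$

Soft attention averages the noise before paying for it. For constant $\lambda$ its classifier can therefore reach constant size, whereas the hard attention classifier stops at size $1/m$. The incentive to improve the focus is about $\mu/m$, which suggests plateaus of length $m$ and $m^2$. An orthogonal background has $\lambda=0$, which hides this difference.

Late in training the situation reverses. Soft attention can offset a diffuse focus by scaling up the classifier. Hard attention pays at least $\log C$ per unit of attention on the background.

## 4 The Linear Symmetric Setting

**Assumption 1 (class symmetry).** A finite group acts on $\mathbb R^d$ by orthogonal matrices $Q_g$, and transitively on the labels by permutation matrices $\Pi_g$. The laws of $(x_0,y)$ and $x_1$ are invariant. The vectors fixed by every $Q_g$ are the multiples of a unit vector $v$.

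**Assumption 2 (foreground).** Almost surely $\|x_0\|\le R$ and $\langle v,x_0\rangle$ is constant. Some $W^*$ of norm one satisfies $(W^*x_0)_y-(W^*x_0)_k\ge\gamma>0$ almost surely for all $k\ne y$.

**Assumption 3 (background).** Almost surely $\|x_j\|\le R$, and the gap $h_j=\langle v,x_0-x_j\rangle$ is at least $\delta>0$ for $j\ge1$. The gap takes its smallest value with probability at least $\rho>0$.

The letters $c$ and $A$ denote small and large positive constants that may change between occurrences. Unless stated otherwise, they depend only on $R,\gamma,\delta,\rho$ and the foreground law, including $C$. The same applies to $\asymp$, $\Theta$ and a threshold $m_0$. We assume $m\ge m_0$.

**Example 1.** Let the symmetric group permute the coordinates of $\mathbb R^C$. Take $x_0=e_y$ and $x_j$ uniform on $\{\pm\lambda e_1,\dots,\pm\lambda e_C\}$, where $0\le\lambda\le\frac12$. All constants then depend only on $C$. The case $\lambda=0$ has exactly the dynamics of Theorem 2 of [1], because the trajectory there stays in the span of the orthonormal class vectors, on which the background projects to zero.

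**Example 2.** Let $y=\pm1$ be uniform and $x_0=(1,y\zeta)$. Here $\zeta$ is independent of $y$ and has any bounded law with $\langle w^*,\zeta\rangle\ge1$ for some $w^*$. The background may be any law that satisfies Assumption 3 and is invariant under $\operatorname{diag}(1,-I)$.

### 4.1 The fixed focus time scale

Under uniform attention, the hard attention classifier sees one randomly chosen segment. The relevant moments are

$$\Gamma=\frac1m\mathbf E\big[(e_y-\tfrac1C\mathbf 1)x_0^\top\big],\qquad \Sigma_0=\mathbf E\,x_1x_1^\top,\qquad \Sigma=\frac1m\mathbf E\,x_0x_0^\top+\frac nm\Sigma_0 .$$

The function $F(t)=\operatorname{tr}\big(\Gamma(\Sigma+I/t)^{-1}\Gamma^\top\big)$ is positive and increasing. Define $\tau$ by

$$\tau F(\tau)=1.$$

**Theorem 1.** *We have $cm\le\tau\le Am^2$. In Example 1, $\tau\asymp m+\lambda^2m^2$. For fixed foreground and background laws and $m\to\infty$, $\tau$ has order $m^2$ if every row of $\Gamma$ lies in the range of $\Sigma_0$, and order $m$ otherwise.*

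### 4.2 Gradient flow for the full FCAM

**Theorem 2.** *Under Assumptions 1–3 the following hold.*

*(a) Under soft attention, $1-\alpha(t)\ge c/\log^2(m+t)$ for all $t\ge0$. For $t\ge Am$,*

$$1-\alpha(t)\asymp\frac1{\log^2t},\qquad \|W(t)\|\asymp\log t,\qquad L^{\rm SA}(t)\le\frac{A\log^2t}{t}.$$

*(b) Under hard attention, $\alpha(t)\le A/m$ for $t\le c\tau$, and $L^{\rm HA}(t)\asymp1/t$ for $t\ge A\tau$. Moreover,*

$$T(\varepsilon)\asymp\tau+1/\varepsilon .$$

The quadratic plateau is not caused by symmetry.

**Theorem 3.** *In place of Assumptions 1–3, suppose only that the labels are uniform, all segments have norm at most $R$, and $\Sigma_0\succeq\lambda^2I$. Under hard attention, $\alpha(t)\le A/m$ for $t\le c\lambda^2m^2$, with constants depending only on $C$ and $R$.*

For LVML we also need the space of equivariant classifiers,

$$\mathcal W=\{W:\ \mathbf 1^\top W=0,\ WQ_g=\Pi_gW\text{ for all }g\}.$$

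It has dimension one in Example 1 and dimension $d-1$ in Example 2.

**Theorem 4.** *(a) Suppose that Assumptions 1–3 hold, the gap $h_1$ is constant, and $\dim\mathcal W=1$. Under LVML, $L^{\rm LV}(t)+1-\alpha(t)\le A/t$ for $t\ge Am$. In the setting of [1], $T(\varepsilon)\asymp m+1/\varepsilon$.*

*(b) There are data satisfying Assumptions 1–3, with two classes and two foreground points per class, on which LVML fails. For every $m\ge2$ and $t>0$, its classifier mislabels the foreground with probability $1/100$, and $L^{\rm LV}(t)\ge(\log2)/100$.*

All proofs are in the appendix.

## 5 Optimality of the Hybrid Attention Paradigm

The hybrid of [1] follows soft attention up to a time $t_0$ and hard attention afterwards.

**Theorem 5.** *Under Assumptions 1–3 the following hold.*

*(a) For every switching time $t_0\ge Am$, the hybrid has $T(\varepsilon)\le4t_0+A/\varepsilon$.*

*(b) Every schedule has $\alpha(t)\le A/m$ for $t\le cm$, and $L^{\rm HA}(t)\ge(1/\log C+At)^{-1}$ for all $t$. Hence $T(\varepsilon)\ge c(m+1/\varepsilon)$.*

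| Paradigm | Time to reach $\alpha=1/2$ | $T(\varepsilon)$ |
|---|---|---|
| Soft | $\Theta(m)$ | at least $c(m+e^{c/\sqrt\varepsilon})$ |
| Hard | $\Theta(\tau)$ | $\Theta(\tau+1/\varepsilon)$ |
| LVML | at least $cm$ | can be infinite |
| Hybrid, $t_0=Am$ | $\Theta(m)$ | $\Theta(m+1/\varepsilon)$, optimal |

*Table 1: Training times in the linear symmetric setting.*

In Example 1 with $\lambda=\frac12$ and $\varepsilon=1/m$, the hybrid takes time $\Theta(m)$ and hard attention takes $\Theta(m^2)$. Soft attention needs time at least $e^{c\sqrt m}$ merely to reach $\alpha\ge1-\varepsilon$. With $\lambda=0$, hard attention, LVML and the hybrid all take time $\Theta(m+1/\varepsilon)$.

## 6 Conclusion

Hard attention starts slowly when the background occupies the directions that predict the label. A soft attention phase of length $O(m)$ removes this delay, and switching to hard attention then gives the optimal order of training time.

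These results concern linear models under population gradient flow from zero, with a common learning rate. The upper bounds use exact class symmetry and a constant foreground score along $v$. We have not proved that they survive perturbations of these conditions, and we have not optimized the constants or $m_0$.

## A Appendix

### A.1 Preliminaries

We use three elementary facts about the log-loss.

- **(F1)** $\ell$ is convex in $z$, with gradient $\sigma(z)-e_y$ and Hessian at most $I$. Hence $\|\sigma(z)-\sigma(z')\|^2\le\langle\sigma(z)-\sigma(z'),z-z'\rangle\le\|z-z'\|^2$. For $\|z\|\le R$, the Hessian is at least $cI$ on vectors with zero sum.
- **(F2)** $\|e_y-\sigma(z)\|\le\sqrt2(1-\sigma_y(z))$ and $1-\sigma_y\le\ell\le(1+\ell)(1-\sigma_y)$.
- **(F3)** $\log(1-\sigma_y(z))$ is $2$-Lipschitz in $z$. In particular, $1-\sigma_y(z)\ge\frac12e^{-2\|z\|}$.

Both $L^{\rm SA}$ and $L^{\rm HA}$ are convex in $W$. Along the flow of either loss $L$, every fixed matrix $U$ therefore satisfies

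$$\frac{d}{dt}\tfrac12\|W-U\|^2\le L(u,U)-L(u,W).\tag{1}$$

**Lemma 1.** *Every schedule has $u=\nu v$ for a scalar $\nu$, and $W\in\mathcal W$. We may take $W^*\in\mathcal W$. The labels are uniform, and for $W\in\mathcal W$ and $j\ge1$,*

$$\mathbf E[Wx_j\mid h_j]=0,\qquad \mathbf E[\sigma(Wx_j)\mid h_j]=\mathbf 1/C.\tag{2}$$

*Proof.* Each loss is invariant under the isometries $(u,W)\mapsto(Q_gu,\Pi_gWQ_g^\top)$. Its gradient at a common fixed point is therefore also fixed. In addition $\mathbf 1^\top\nabla_WL=0$, so the flow stays in $\mathbb Rv\times\mathcal W$.

Average $W^*$ over the group and subtract its mean row. This retains the margin and does not increase the norm, so we can renormalize.

The label distribution and both vectors in (2) are fixed by all $\Pi_g$. By transitivity each has equal entries, which are determined by their sum. ∎

Set $h_0=0$. Then $a_j=a_0e^{-\nu h_j}$. The weights depend only on the gaps, whose $\sigma$-field we call $\mathcal H$, and so they are independent of $(x_0,y)$. Define

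$$\kappa=\sum_ja_jh_j,\qquad \bar\kappa(\nu)=\frac{\mathbf E[a_0\kappa]}{\alpha},\qquad \Phi(\nu)=\int_0^\nu\frac{d\nu'}{\bar\kappa(\nu')},\qquad \mathcal E=\mathbf E[1-\sigma_y(Wx_0)].$$

Differentiation gives $\partial_\nu a_j=a_j(\kappa-h_j)$ and $d\alpha/d\nu=\alpha\bar\kappa$. Since $0<\bar\kappa\le2R$, we have $|\Phi|\ge|\nu|/(2R)$. A subscript $+$ denotes the positive part.

**Lemma 2.** *The following hold uniformly in $\nu\ge-1$.*

*(i) $\bar\kappa\asymp1-\alpha$ and $\mathbf E\sum_{j\ge1}a_j^2\le A/m$. Almost surely, $a_0\ge c/m$ and $\kappa\le2R(1-a_0)\le A(1-\alpha)$.*

*(ii) There is an event $G\in\mathcal H$, with $\Pr(G^c\mid x_j)\le4e^{-c\sqrt m}$ for each $j$, on which $|\kappa/\bar\kappa-1|\le Am^{-1/4}$.*

*(iii) $1+\Phi_+\asymp(\log m\alpha)_++1/(1-\alpha)$.*

*Proof.* Let $h_*$ be the smallest value of the gap. Put

$$\omega_j=e^{-\nu(h_j-h_*)},\quad M=ne^{-\nu h_*},\quad X=\frac1n\sum_{j\ge1}\omega_j,\quad Y=\frac1n\sum_{j\ge1}h_j\omega_j .$$

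Then $a_0=1/(1+MX)$, $\kappa=MY/(1+MX)$, and $a_j\le\omega_j/(nX)$ for $j\ge1$. We have $\omega_j\le A$ and $M\le Am$. Hence, almost surely,

$$a_0\ge c/m,\qquad \kappa\le2R(1-a_0)\le A\min(1,M).\tag{3}$$

Since $\omega_j=1$ with probability at least $\rho$, both $\mathbf EX$ and $\mathbf EY$ lie in $[c,A]$. Let $G$ be the event that $X$ and $Y$ are within relative error $m^{-1/4}$ of their means. Conditioning on one segment shifts the means by $O(1/m)$, so Hoeffding's inequality gives the stated probability.

On $G$, the quantities $a_0$, $1-a_0$ and $\kappa$ equal their values at $(\mathbf EX,\mathbf EY)$ up to factors $1+O(m^{-1/4})$. The last two values are $\asymp\min(1,M)$. By (3), the event $G^c$ changes $\mathbf Ea_0$, $\mathbf E(1-a_0)$ and $\mathbf E[a_0\kappa]$ by a relative amount at most $Am\Pr(G^c)$. Also $a_j\le A/m$ on $G$ for $j\ge1$. This proves (i) and (ii).

For $\nu\ge0$, (iii) follows by integrating

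$$\frac{d\Phi}{d\alpha}=\frac1{\alpha\bar\kappa^2}\asymp\frac1\alpha+\frac1{(1-\alpha)^2}$$

from $\alpha=1/m$. For $-1\le\nu\le0$, both sides of (iii) are of order one. ∎

### A.2 Proof of Theorem 1

The margin gives $m\langle\Gamma,W^*\rangle\ge\gamma/2$, so $\|\Gamma\|\asymp1/m$. The first claim follows from

$$\|\Gamma\|^2/(R^2+1/t)\le F(t)\le t\|\Gamma\|^2 .$$

In Example 1, $\Sigma=\frac{1+n\lambda^2}{mC}I$. The equation for $\tau$ is then quadratic, and its root is of order $m+\lambda^2m^2$.

Now fix both laws, so that $m\Gamma$ does not depend on $m$. If the rows of $\Gamma$ lie in the range of $\Sigma_0$, then $\Sigma\succeq\Sigma_0/2$ gives $F(t)\le2\operatorname{tr}(\Gamma\Sigma_0^{\dagger}\Gamma^\top)=O(m^{-2})$, where $\dagger$ denotes the pseudoinverse. Thus $\tau$ has order $m^2$.

Otherwise, some unit vector $w\in\ker\Sigma_0$ has $\Gamma w\ne0$. Cauchy–Schwarz gives $F(t)\ge\|\Gamma w\|^2/(R^2/m+1/t)$, so $\tau=O(m)$. ∎

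### A.3 Soft Attention

In this subsection the flow is that of $L=L^{\rm SA}$. Write

$$z=\sum_{j\ge0}a_jWx_j,\qquad z_0=a_0Wx_0,\qquad r=e_y-\sigma(z),\qquad J=\mathbf E[a_0(1-\sigma_y(z))].$$

Define the signal and noise terms

$$S=\mathbf E[\langle r,z_0\rangle\mid\mathcal H],\qquad N_j=-\mathbf E[\langle r,a_jWx_j\rangle\mid\mathcal H],\qquad N=\mathbf E\sum_{j\ge1}N_j .$$

Given $\mathcal H$, the segments are independent. By (2) and (F1), for $j\ge1$,

$$N_j=\mathbf E[\langle\sigma(z)-\sigma(z-a_jWx_j),a_jWx_j\rangle\mid\mathcal H]\ge0,$$

and similarly

$$\sum_{j\ge1}N_j=\mathbf E[\langle\sigma(z)-\sigma(z_0),z-z_0\rangle\mid\mathcal H].\tag{4}$$

Since $\partial_\nu z=\kappa z-\sum_{j\ge1}a_jh_jWx_j$, we have

$$\dot\nu=\mathbf E[\kappa\langle r,z\rangle]+\mathbf E\sum_{j\ge1}h_jN_j,\qquad \langle W,\dot W\rangle=\mathbf E\langle r,z\rangle,\qquad \mathbf E[\langle r,z\rangle\mid\mathcal H]=S-\sum_{j\ge1}N_j .\tag{5}$$

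**Lemma 3.** *Whenever $\nu\ge-1$ and $(1-\alpha)\|W\|\le\log m$,*

$$\dot\Phi\ge\langle W,\dot W\rangle+cN-Am^{-1/4}\|W\|J,\tag{6}$$

$$\langle W^*,\dot W\rangle\ge\gamma J-A\sqrt{N/m}.\tag{7}$$

*Proof.* By (5),

$$\dot\Phi-\langle W,\dot W\rangle\ge\frac{\delta}{2R}N+\mathbf E[(\kappa/\bar\kappa-1)\langle r,z\rangle].$$

By (F2), $\mathbf E|S|\le A\|W\|J$. So $G$ contributes at most $Am^{-1/4}(\|W\|J+N)$ in absolute value to the last expectation.

Since $\kappa\le A\bar\kappa$, the event $G^c$ contributes at most $A\|W\|\,\mathbf E[1_{G^c}(1-\sigma_y(z))]$. By Lemma 2(i), $\|z-Wx_0\|\le A\log m$. By (F3), $1-\sigma_y(z)$ and $1-\sigma_y(Wx_0)$ then agree up to a factor $m^A$. As $G$ is independent of $(x_0,y)$,

$$\mathbf E[1_{G^c}(1-\sigma_y(z))]\le m^A\Pr(G^c)\,\mathcal E,\qquad J\ge c\,m^{-A-1}\mathcal E .$$

The contribution of $G^c$ is thus at most $m^{-1/4}\|W\|J$, which proves (6).

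For (7), put $\xi=\sum_{j\ge1}a_jW^*x_j$. The margin gives $\langle r,W^*x_0\rangle\ge\gamma(1-\sigma_y(z))$. Using (2),

$$\langle W^*,\dot W\rangle\ge\gamma J-\mathbf E\langle\sigma(z)-\sigma(z_0),\xi\rangle .$$

By (4) and (F1), $\mathbf E\|\sigma(z)-\sigma(z_0)\|^2\le N$. By (2) and Lemma 2(i), $\mathbf E\|\xi\|^2\le A/m$. Cauchy–Schwarz completes the proof. ∎

By Lemma 2(i), there is a constant $\eta\in(0,\frac14)$ with the following property. If $1-\alpha\le\eta$, then almost surely $a_0\ge\frac12$ and $W^*$ has margin $\gamma/2$ on $\sum_ja_jx_j$.

**Lemma 4.** *Suppose $1-\alpha\le\eta$ on $[s,t]$, and let $\beta=\|W(s)\|+\log(2+t-s)$. Then*

$$\int_s^t\|W\|J\le A\big(\|W(s)\|+\|W(t)\|\big)^2,\tag{8}$$

$$\|W(t)\|\le A\beta,\qquad (t-s)L(t)\le A\beta^2,\qquad \Phi(t)-\Phi(s)\le A\beta^2 .\tag{9}$$

*Proof.* On this interval $\langle W^*,\dot W\rangle\ge\gamma J/2$ and $\|\dot W\|\le AJ$. So both $\int_s^tJ$ and $\sup_{[s,t]}\|W\|$ are at most $A(\|W(s)\|+\|W(t)\|)$, which gives (8).

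The matrix $U=\frac2\gamma\log(2+t-s)W^*$ has loss at most $C/(2+t-s)$ throughout the interval. Integrating (1), and using that $L$ is nonincreasing, gives the first two bounds in (9).

Finally, $\|\partial_\nu z\|\le2R\kappa\|W\|\le A\bar\kappa\|W\|$. Hence $\dot\Phi\le A\|W\|J$, and (8) gives the last bound. ∎

**Proof of Theorem 2(a).** Put $\Lambda=(\log m)^{3/2}$ and $K(t)=\int_0^tJ$.

*Step 1: leaving the plateau.* Let $t_1$ be the first time at which one of the conditions

$$\nu>-1,\qquad\|W\|<\log m,\qquad K<\log^2m,\qquad\Phi<\Lambda$$

fails. Up to $t_1$, integrating (6) gives

$$\Phi\ge\tfrac12\|W\|^2+c\int_0^tN-Am^{-1/4}\log^3m .\tag{10}$$

Consequently $\nu\ge-\frac12$ and $\|W\|^2\le2\Phi_++1\le2\Lambda+1<\log^2m$.

By (F3), $J\ge\frac12\alpha e^{-2R\|W\|}$. If $\alpha\le\frac12$, Lemma 2 gives $m\alpha\ge ce^{c\Phi_+}$. Since $\|W\|\le\sqrt{2\Phi_++1}$, we get $J\ge ce^{c\Phi_+}/m$ after decreasing $c$. If $\alpha>\frac12$, then $J\ge ce^{-A\sqrt\Lambda}\ge m^{-1/2}$.

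In both cases $J\ge c/m$. So $A\sqrt{N/m}\le\gamma J/2+AN$, and (7) gives $\langle W^*,\dot W\rangle\ge\gamma J/2-AN$. Integrating and using (10),

$$K\le A\Big(\|W\|+\int_0^tN\Big)\le A(1+\Phi_+)\le A(1+\Lambda)<\log^2m .$$

Thus only the condition $\Phi<\Lambda$ can fail. Moreover $\dot K=J\ge\min(ce^{cK}/m,\,m^{-1/2})$, so

$$t_1\le\int_0^{\log^2m}\big(Ame^{-cK}+\sqrt m\big)\,dK\le Am .$$

*Step 2: the classifier stays large.* Since $\Phi(t_1)=\Lambda$, Lemma 2(iii) gives $1/(1-\alpha(t_1))\ge c\Lambda-\log m>1/\eta$. Let $s$ be the last time before $t_1$ with $1-\alpha=\eta$. Then $\Phi(s)$ and $\|W(s)\|^2$ are at most $A\log m$.

The last bound in (9) now forces $\log(t_1-s)\ge c\sqrt\Lambda$. The middle bound then gives $L(t_1)\le e^{-c\sqrt\Lambda}$. As $L$ is nonincreasing and $L\ge\frac12e^{-2R\|W\|}$,

$$\|W(t)\|\ge c\sqrt\Lambda\qquad\text{for all }t\ge t_1.\tag{11}$$

In particular, $\|W(t_1)\|\le A\|W(t)\|$ for $t\ge t_1$.

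*Step 3: the focus does not fall back.* The conditions $1-\alpha<\eta$ and $(1-\alpha)\|W\|<\log m$ hold at $t_1$. As long as they hold, (6), (8), (10) and (11) give

$$\Phi(t)\ge\tfrac12\|W(t)\|^2-Am^{-1/4}\big(\log^3m+\|W(t)\|^2\big)\ge\tfrac14\|W(t)\|^2 .$$

Lemma 2(iii) gives $1/(1-\alpha)\ge c\|W\|^2-\log m$. By (11) the term $\log m$ can be absorbed, so

$$1-\alpha\le A/\|W\|^2 .\tag{12}$$

By (11) and (12), both conditions hold with room to spare. By continuity they hold for all $t\ge t_1$.

*Step 4: rates.* Lemma 4 now applies on $[s,t]$ for every $t\ge t_1$, with $\beta\le A\log(m+t)$. Hence $\Phi(t)\le A\log^2(m+t)$, and this also holds before $t_1$. Lemma 2(iii) gives the lower bound on $1-\alpha$.

For $t\ge\max(2t_1,m)$, (9) gives $\|W\|\le A\log t$ and $L\le A\log^2t/t$. The latter forces $\|W\|\ge c\log t$, and (12) gives the upper bound on $1-\alpha$. ∎

### A.4 Hard Attention

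In this subsection $L=L^{\rm HA}$ and $\Delta=\log C-L$. By Jensen's inequality, $\chi(x)=\frac1C\sum_k\ell(Wx,k)-\log C$ is nonnegative. With $B=\mathbf E\sum_{j\ge1}a_j\chi(x_j)$, independence gives

$$L=\alpha\,\mathbf E\ell(Wx_0,y)+(1-\alpha)\log C+B.\tag{13}$$

Next expand $\ell$ at $z=0$. The linear terms of the background segments vanish because $y$ is uniform and independent of them. By (F1),

$$\Delta(\nu,W)\ge m\alpha\langle\Gamma,W\rangle-\tfrac12\mathbf E\sum_{j\ge0}a_j\|Wx_j\|^2 .\tag{14}$$

If $\|\theta\|\le1$, then every $a_j\asymp1/m$, and the lower Hessian bound gives

$$\Delta(\nu,W)\le m\alpha\langle\Gamma,W\rangle-c\operatorname{tr}(W\Sigma W^\top).\tag{15}$$

**Lemma 5.** *For $\nu\ge-1$, $\ \partial_\nu\Delta\ge\bar\kappa\Delta+\delta B/2$.*

*Proof.* Differentiating (13) gives

$$\partial_\nu\Delta=\bar\kappa\Delta+\mathbf E\sum_{j\ge1}a_j(h_j+\bar\kappa-\kappa)\chi(x_j).$$

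Since $a_j=a_0e^{-\nu h_j}$, it suffices to show that $\mathbf E[a_0(\kappa-\bar\kappa)_+\mid x_j]\le\frac\delta2\mathbf E[a_0\mid x_j]$. The event $G$ contributes at most $Am^{-1/4}\mathbf E[a_0\mid x_j]$ to the left side. Its complement contributes at most $Ae^{-c\sqrt m}$, whereas $a_0\ge c/m$. ∎

**Lemma 6.** *Fix $c_1>0$. Suppose the hard attention flow is run from a point of $\mathbb Rv\times\mathcal W$ at a time $t_0\ge c_1m$, where $\alpha\ge\frac12$, $\Delta\ge c_1$ and $\|W\|\le c_1^{-1}\log t_0$. Then $L(t)\le A/t$ for $t\ge4t_0$. Here $A$ and $m_0$ also depend on $c_1$.*

*Proof.* Since $\Delta$ is nondecreasing, Lemma 5 gives $\dot\nu\ge c(1-\alpha+B)$. Thus $\dot\alpha\ge c(1-\alpha)^2$ and $1-\alpha(t)\le A/(1+t-t_0)$. The margin gives $\langle W^*,\dot W\rangle\ge\gamma\mathcal E/2-A(1-\alpha)$. Combining the two components of the gradient,

$$\|\nabla L\|\ge c(\mathcal E+1-\alpha+B).\tag{16}$$

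Fix $t\ge t_0$ and take $U=\gamma^{-1}(\log t)W^*$. Its loss at time $s\in[t_0,t]$ is at most $C/t+A(1-\alpha(s))\log t$. Integrating (1) gives $\|W(t)\|\le A\log t$.

By (F2), $\mathbf E\ell(Wx_0,y)\le A\mathcal E\log t$. So (13) and (16) give $-\dot L\ge cL^2/\log^2t$, and

$$L(t)\le A\log^2t/t\qquad\text{for }t\ge2t_0.\tag{17}$$

It remains to remove the logarithms. Suppose that $t\ge2t_0$ and $\ell(Wx,y)>1$ at some point $(x,y)$ of the foreground support. By (F3) and $\|W\|\le A\log t$, there is a constant radius such that $1-\sigma_y(Wx')\ge\frac12t^{-1/2}$ for all $x'$ within that radius of $x$. By compactness of the support, all such labelled balls have probability at least $c$. Then $L(t)\ge ct^{-1/2}$, which contradicts (17) because $t\ge c_1m_0$.

Hence $\ell(Wx_0,y)\le1$ almost surely for $t\ge2t_0$, and (F2) gives $\mathbf E\ell(Wx_0,y)\le2\mathcal E$. Now (16) gives $-\dot L\ge cL^2$, so $L(t)\le A/(t-2t_0)$. ∎

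**Proof of Theorem 2(b).** *Lower bound.* By Cauchy–Schwarz,

$$\|\theta(t)\|^2\le t\int_0^t\|\dot\theta\|^2=t\Delta(t).\tag{18}$$

While $\|\theta\|\le1$, we have $m\alpha\le A$. Combining (15) with (18) and maximizing over $W$,

$$\Delta=2\Delta-\Delta\le2m\alpha\langle\Gamma,W\rangle-c\operatorname{tr}\big(W(\Sigma+I/t)W^\top\big)\le AF(t).$$

For $t\le\tau$ this gives $\|\theta\|^2\le AtF(\tau)=At/\tau$. So $\theta$ stays in the unit ball, where $\alpha\le A/m$, until time $c\tau$.

*Upper bound.* Along the flow $\Delta\ge0$. By Lemma 5, $\nu$ is nondecreasing and $\dot\Phi\ge\Delta$. Taking $U=0$ in (1),

$$\tfrac12\|W(t)\|^2\le\int_0^t\Delta\le\Phi(t).\tag{19}$$

Now take $U=\Gamma(\Sigma+I/\tau)^{-1}$, which lies in $\mathcal W$. By (14),

$$\Delta(0,U)-\frac{\|U\|^2}{2\tau}\ge\frac{F(\tau)}2=\frac1{2\tau}.$$

By Lemma 5, $\Delta(\nu,U)\ge\Delta(0,U)$ for $\nu\ge0$. Integrating (1) over $[0,\tau]$ gives $\int_0^\tau\Delta\ge\frac12$. By monotonicity, $\Delta(\tau)\ge1/(2\tau)$.

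While $\alpha\le\frac12$, Lemma 5 gives $\dot\Delta\ge\dot\nu^2\ge c\Delta^2$, so $1/\Delta$ decreases at rate at least $c$. Hence $\alpha$ reaches $\frac12$ at a time $t_1\le A\tau$. The lower bound shows $t_1\ge c\tau\ge cm$. By (19) and Lemma 2(iii), $\|W(t_1)\|^2\le A\log m$.

Set $t_0=t_1+\log^2m$ and $U=\gamma W^*/(4R^2)$. For $\alpha\ge\frac12$, (14) gives $\Delta(\nu,U)\ge\gamma^2/(32R^2)$. Integrating (1) over $[t_1,t_0]$ gives

$$\Delta(t_0)\ge\frac{\gamma^2}{32R^2}-\frac{A}{\log m}\ge c .$$

Using (1) with $U=0$ on the same interval, and $\Delta\le\log C$, gives $\|W(t_0)\|\le A\log m$. Lemma 6 now yields $L(t)\le A/t$ for $t\ge A\tau$.

The matching lower bound on $L(t)$ is Theorem 5(b), which is proved independently below. By (13), $L\le\frac14$ requires $\alpha>\frac12$. Together these facts give $T(\varepsilon)\asymp\tau+1/\varepsilon$. ∎

**Proof of Theorem 3.** Neither (18) nor the identity $\mathbf 1^\top W=0$ uses symmetry. For $j\ge1$ write $a_j=(1-a_0)q_j$, where $q_j$ depends only on the background segments. Since $y$ is uniform, the part of $\Delta$ that is linear in $W$ equals

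$$\mathbf E\Big[a_0\Big\langle e_y-\mathbf 1/C,\ W\Big(x_0-\sum_{j\ge1}q_jx_j\Big)\Big\rangle\Big].$$

In the unit ball every $a_j\asymp1/m$, so (F1) gives

$$\Delta\le A\|W\|/m-c\lambda^2\|W\|^2\le A/(\lambda m)^2 .$$

By (18), the flow stays in that ball until time $c\lambda^2m^2$. ∎

### A.5 LVML

**Proof of Theorem 4(a).** Let $h$ be the constant gap. Then $a_0=\alpha$ and $W=\mu W^*$. Put

$$p=\sigma_y(Wx_0),\qquad q=\frac1n\sum_{j\ge1}\sigma_y(Wx_j),\qquad P=\alpha p+(1-\alpha)q .$$

The flow is

$$\dot\mu=\mathbf E\,\frac{\alpha\,\partial_\mu p+(1-\alpha)\,\partial_\mu q}{P},\qquad \dot\nu=h(1-\alpha)\Big(1-\mathbf E\frac qP\Big).$$

The margin gives $\partial_\mu p\ge\gamma p(1-p)$, so $p\ge1/C$ for $\mu\ge0$. By (2), $q$ has mean $1/C$ given $(x_0,y)$. Since $q/P$ is concave in $q$, Jensen's inequality gives

$$\dot\nu\ge h\alpha(1-\alpha)\,\mathbf E[p-1/C]\qquad\text{for }\mu\ge0.\tag{20}$$

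For $0\le\mu\le1$ we have $P\ge c$. Given $(x_0,y)$, the variable $\partial_\mu q$ has mean zero and variance at most $A/m$, and $q$ has variance at most $A\mu^2/m$. Cauchy–Schwarz gives $|\mathbf E[\partial_\mu q/P]|\le A\mu/m$, so $\dot\mu\ge c\alpha-A\mu/m$.

With (20), it follows that $\mu\ge0$ and $\alpha\ge1/m$ at all times, and that $\mu\ge c$ for $t\ge Am$. From then on, (20) gives $\dot\alpha\ge c\alpha^2(1-\alpha)^2$. Thus $\alpha\ge\frac12$ after a further time $Am$.

At all later times $P\ge1/(2C)$. Hence $\dot\mu\ge c\mathcal E-A(1-\alpha)$ and $\dot\nu\ge c(1-\alpha)$. The inequalities $1-P\le-\log P\le-\log(\alpha p)$ give $L^{\rm LV}\asymp\mathcal E+1-\alpha$. Therefore $-\dot L^{\rm LV}\ge c(L^{\rm LV})^2$, which proves the first claim.

In the setting of [1], $B=0$, so (13) gives $L^{\rm HA}\le A(\mathcal E+1-\alpha)\le A/t$. The lower bound on $T(\varepsilon)$ is Theorem 5(b). ∎

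**Proof of Theorem 4(b).** Use Example 2 with zero background. Let $\zeta$ equal $\zeta_1=(1,0)$ with probability $\pi_1=0.99$ and $\zeta_2=(-3,1)$ with probability $\pi_2=0.01$. The vector $w^*=(1,4)$ separates these data.

The rows of $W\in\mathcal W$ are $\pm\frac12(0,w)$, so $\dot w=-2\nabla_wL^{\rm LV}$. Define

$$z_i=\langle w,\zeta_i\rangle,\quad p_i=\frac1{1+e^{-z_i}},\quad P_i=\alpha p_i+\frac{1-\alpha}2,\quad f_i=\frac{\pi_i\alpha p_i(1-p_i)}{P_i}.$$

Using $(p_i-\frac12)/(p_i(1-p_i))=\sinh z_i$, the flow becomes

$$\dot z_1=2(f_1-3f_2),\qquad \dot z_2=2(-3f_1+10f_2),\qquad \dot\nu=(1-\alpha)\sum_if_i\sinh z_i .$$

Initially $f_2/f_1=1/99$. As long as $f_2/f_1\le1/6$, we have $\dot z_1\ge f_1>0$ and $\dot z_2+2\dot z_1=2(4f_2-f_1)<0$. Hence $z_2\le-2z_1\le0$, and

$$\frac d{dt}\frac1{1-\alpha}=\frac{\alpha\dot\nu}{1-\alpha}\le f_1\sinh z_1\le\frac d{dt}\cosh z_1 .$$

Therefore $1/(1-\alpha)\le1+\cosh z_1\le2e^{z_1}$, and $P_2\ge e^{-z_1}/4$. We also have $P_1\le1$, $p_2(1-p_2)\le e^{z_2}$ and $p_1(1-p_1)\ge e^{-z_1}/4$. Together,

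$$\frac{f_2}{f_1}\le\frac{16}{99}e^{z_2+2z_1}\le\frac{16}{99}<\frac16 .$$

By continuity this holds forever. So for all $t>0$ we have $z_1>0>z_2$ and $P_2<\frac12$, which gives both claims. ∎

### A.6 Hybrid Attention and General Schedules

**Proof of Theorem 5(a).** Since $\ell$ is Lipschitz, (13) gives

$$L^{\rm HA}\le L^{\rm SA}+A(1-\alpha)(1+\|W\|).$$

At any time $t_0\ge Am$ of the soft attention flow, Theorem 2(a) therefore gives $L^{\rm HA}\le A/\log t_0\le\frac12\log C$. It also gives $\alpha\ge\frac12$ and $\|W\|\le A\log t_0$. Lemma 6 applies with a constant $c_1$ independent of $t_0$, so $L^{\rm HA}(t)\le A/t$ for $t\ge4t_0$. ∎

**Proof of Theorem 5(b).** *The plateau.* Consider the region $|\nu|\le1$, $\|W\|\le1$, where every $a_j\le A/m$. Let

$$\Psi=\tfrac12\|W\|^2+\frac{|\nu|}{2R}.$$

We show that each of the three vector fields increases $\Psi$ at rate at most $A/m$.

- *Soft attention.* We have $|S|\le A/m$. By (2), (4) and (F1), $\sum_jN_j\le A/m$. By (5), both $|\dot\nu|$ and $|\langle W,\dot W\rangle|$ are at most $A/m$.
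- *Hard attention.* By (1) and (13), $\langle W,\dot W\rangle\le\Delta\le A/m-B$. Since $|\partial_\nu a_j|\le2Ra_j$, we have $|\dot\nu|\le A/m+2RB$. The two terms in $B$ cancel in $\dot\Psi$.
- *LVML.* The predicted probability is $P=1/C+\sum_{j\ge0}a_j(\sigma_y(Wx_j)-1/C)\ge c$. Let $\partial$ denote the derivative in $\nu$ or along $W$. Every summand and its derivative is $O(1/m)$. Given $\mathcal H$ and $(x_0,y)$, the background summands are independent. By (2), they and their derivatives have mean zero. So $\partial P$ has conditional mean $O(1/m)$, and both $P$ and $\partial P$ have conditional variance $O(1/m)$. Hence $|\mathbf E[\partial P/P]|\le A/m$.

Every schedule therefore has $\dot\Psi\le A/m$ almost everywhere in the region, and cannot leave it before time $cm$.

*The final phase.* We claim that every paradigm satisfies

$$\|\nabla L^{\rm AP}\|\le AL^{\rm HA}.\tag{21}$$

Fix an instance, and write $p_j=\sigma_y(Wx_j)$ and $\ell_j=-\log p_j$. Each loss is a convex function $f(a)$ on the simplex with $0\le f(a)\le\sum_ja_j\ell_j$. The vectors $a^\pm=a\pm\partial_\nu a/(2R)$ lie in the simplex and satisfy $a^\pm\le2a$. By convexity,

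$$\pm\frac{\partial_\nu f}{2R}\le f(a^\pm)-f(a)\le2\sum_ja_j\ell_j .$$

This bounds the $\nu$-component of the gradient. For soft and hard attention, the bound on the $W$-component follows from (F2). For LVML, with $P=\sum_ja_jp_j$, the $W$-gradient has norm at most

$$\sqrt2R\sum_j\frac{a_jp_j(1-p_j)}{P}\le\sqrt2R(1-P)\le\sqrt2R\sum_ja_j\ell_j ,$$

where we used $\sum_ja_jp_j^2\ge P^2$. Taking expectations proves (21).

Along any schedule, (21) gives $|\dot L^{\rm HA}|\le A(L^{\rm HA})^2$. Hence $1/L^{\rm HA}(t)\le1/\log C+At$, and $T(\varepsilon)\ge c/\varepsilon$ for $\varepsilon\le\frac14$. The plateau bound and (13) give $T(\varepsilon)\ge cm$. ∎
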